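# PARALLEL HIGH MULTIPLICITY SCHEDULING: APPROXIMATION WITHOUT DENSENESS AND AN EXACT THRESHOLD AT THREE MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two high multiplicity scheduling problems, the *unweighted model with variable processing requirements* and the *weighted model with identical processing requirements*, with all data in binary. Serna and Xhafa considered their parallel approximation on dense instances and asked whether denseness can be dropped. For every instance we find a schedule of cost at most $1+\varepsilon$ times the optimum that exceeds no machine capacity by more than a factor $1+\varepsilon$. The algorithm is deterministic, its time is polylogarithmic in the input length *and in* $1/\varepsilon$, and its number of processors is polynomial in both. Capacities are respected exactly if they are polynomially bounded or absent, or if the instance is dense. In general, respecting them makes approximation P-hard even within exponential factors. The scheme applies more widely to transportation problems and generalized assignment linear programs, and it uses the recent NC algorithm for bipartite matching. We also determine the complexity of exact solution for each fixed number of machines. On two machines both problems are in NC. On three or more, computing the optimal cost is P-complete, even without capacities or release times. With unary multiplicities, every fixed number of machines is in NC.

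**Mathematics Subject Classification.** 68W10, 68W25, 68Q17, 90B35, 90C20.

**Keywords and phrases.** Parallel approximation, P-completeness, high multiplicity scheduling, quadratic programming, transportation problem.

## 1. Introduction

A high multiplicity instance lists each type of job once, together with its number of copies, so it may describe exponentially many jobs [8]. Granot, Skorin-Kapov and Tamir [4] gave polynomial time algorithms for two such problems on parallel machines with release times and capacities. In the *unweighted model with variable processing requirements*, processing times are arbitrary and weights depend only on the machine. In the *weighted model with identical processing requirements*, the roles are exchanged. The objective is the total weighted completion time. The first model contains the classical problem $R\,||\sum C_j$ [1, 10].

Serna and Xhafa [22] began the study of these problems in the parallel setting. They considered NC approximation of *dense* instances, whose weights and times are bounded by constants and whose optimum is quadratic in the number of jobs. They asked whether the denseness condition can be removed, and whether dense instances are P-complete. They also stated that both problems are P-complete in general, referring to list scheduling, without an explicit reduction or a bound on the number of machines.

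We answer both questions. For an arbitrary instance of length $\ell$, we find a $(1+\varepsilon)$-approximate schedule in time $\operatorname{polylog}(\ell/\varepsilon)$, provided that capacities may be exceeded by a factor $1+\varepsilon$ (Thm. 4.1). No excess occurs when capacities are polynomially bounded or absent, or when the instance is dense (Cor. 4.2). The proviso cannot be removed in general unless P = NC, and dense instances are P-complete to solve exactly (Thm. 4.3).

We then locate the exact problem. List scheduling is P-complete already on two machines [6], and one might expect the same here. Instead, **both models are in NC on two machines** (Thm. 5.1), while **computing the optimal cost is P-complete on three** (Thm. 6.1). This hardness needs the multiplicities: if they are given in unary, every fixed number of machines is in NC, even with binary weights and times.

The approximation scheme comes from a result on linear programs in which every variable lies in one covering and one packing constraint (Thm. 3.1). General parallel solvers for packing and covering [16, 17, 25] apply to these programs, but their time is polynomial in $1/\varepsilon$. The same is true of the recent bicriteria flow algorithm for expanders in [14]. Serna and Spirakis [21] gave randomized schemes for maximum flow and matching by reducing them to instances with small numbers. In our setting each constraint has its own scale, and exponentially different scales may contribute equally to the cost, so a common rescaling does not suffice. We discretize the *dual* instead, minimize it by a minimum cut in the manner of [7, 11, 20], and invoke the theorem of Chatterjee, Ghosh, Gurjar, Raj and Thierauf [2] that bipartite matching is in NC.

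The exact results do not depend on [2]. The two-machine algorithm rests on the fact that the difference of two solutions of a subproblem changes sign at most once. This leaves only polynomially many candidates for the set of tight constraints. On three machines, balancing different pairs of machines in turn can erase the leading digit of a number stored in the loads. We combine this with the encoding of a circuit in the digits of one number, an idea from [6, 12].

Section 2 fixes the notation and lists the results that we use. Section 3 gives the scheme for linear programs, and Section 4 applies it to scheduling. Sections 5 and 6 treat two and three machines. We end with some open questions.

## 2. Preliminaries and definitions

We refer to [5] for NC and P-completeness. Throughout, $\ell$ is the input length. An algorithm with accuracy parameter $\varepsilon\in(0,1]$ is *fully NC* if it is deterministic, runs in time $\operatorname{polylog}(\ell/\varepsilon)$ and uses $\operatorname{poly}(\ell/\varepsilon)$ processors. We make no attempt to keep the polynomials small.

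It is convenient to treat the two models together.

**Definition 2.1** (HM). There is a set $J=\{1,\dots,n\}$ of types. Type $j$ has $n_j\ge1$ jobs, and $N=\sum_j n_j$. There are $m$ machines. Machine $i$ has positions $1,\dots,c_i$, and $\sum_i c_i\ge N$. A job of type $j$ in position $k$ of machine $i$ costs
$$a_i+(\rho_i+k)\,q_{ij},$$
where $a_i,\rho_i,q_{ij}$ are non-negative rationals. The problem (HM) is to place all the jobs in distinct positions at minimum total cost, denoted OPT.

For the weighted model, with release times $r_i$, speeds $s_i$ and weights $w_{ij}$, take $a_i=0$, $\rho_i=r_is_i$ and $q_{ij}=w_{ij}/s_i$. For the unweighted model, with machine weights $v_i$ and processing times $p_{ij}$, count positions from the end and take $a_i=v_ir_i$, $\rho_i=0$ and $q_{ij}=v_ip_{ij}$. Instances with $a_i=\rho_i=0$ belong to both models. A capacity $c_i\ge N$ is said to be *absent*.

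A schedule is described by the numbers $x_{ij}$ of jobs of type $j$ on machine $i$. It is best to fill the first positions of each machine in non-increasing order of $q_{ij}$. Put $T(z)=z(z+1)/2$ and $h_i(z)=\rho_iz+T(z)$. The cost is then
$$F(x)=\sum_i\Big(a_i\sum_j x_{ij}+\int_0^\infty h_i\Big(\sum_{j:\,q_{ij}>t}x_{ij}\Big)\,dt\Big). \tag{1}$$
So (HM) minimizes the convex quadratic function $F$ over integers $x_{ij}\ge0$ with $\sum_i x_{ij}=n_j$ and $\sum_j x_{ij}\le c_i$. Allowing real $x_{ij}$ gives the *relaxation*.

Sorting, rational arithmetic, matrix inversion [3], reachability and shortest paths in acyclic graphs with binary lengths are all in NC. We need two further results.

**Theorem 2.2** [2]. *A maximum weight perfect matching in a bipartite graph with polynomially bounded integer weights can be found in NC.*

By the usual reductions (see [13]), a minimum cost flow or a minimum cut in a network whose data are integers of absolute value at most $B$ can then be found in time $\operatorname{polylog}(\ell B)$ with $\operatorname{poly}(\ell B)$ processors. Using [18] in place of [2] gives randomized versions of our approximation algorithms.

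**Lemma 2.3** (Sauer–Shelah [19]). *Suppose that a family of subsets of an $n$-element set does not induce all eight subsets on any three elements. Then it has at most $1+n+\binom n2\le(n+1)^2$ members.*

## 3. Approximating assignment programs

An *assignment program* is given by a bipartite graph with $E$ edges $e=(j,s)$ and no isolated vertices, together with non-negative rationals $g_e,d_e$:
$$\text{(AP)}\qquad\min\sum_e d_e\xi_e\quad\text{s.t.}\quad \operatorname{cov}_j(\xi):=\sum_{e\ni j}\xi_e=1,\quad \operatorname{load}_s(\xi):=\sum_{e\ni s}g_e\xi_e\le1,\quad \xi\ge0 .$$
This is the linear relaxation of generalized assignment. We write opt for its optimum.

**Theorem 3.1.** *There is a fully NC algorithm that, given a feasible (AP) and $\delta\in(0,1]$, finds $\xi\ge0$ of cost at most $(1+\delta)\,\mathrm{opt}$ such that $\operatorname{cov}_j(\xi)=1$ for all $j$ and $\operatorname{load}_s(\xi)\le1+\delta$ for all $s$.*

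We may assume that $1/\delta$ is an integer. It is enough to achieve cost $\mathrm{opt}+\delta/2$ under the promise $\mathrm{opt}\le1$. Indeed, opt is either $0$ or lies between $2^{-\operatorname{poly}(\ell)}$ and $2^{\operatorname{poly}(\ell)}$. We divide the costs by every power of two in this range in parallel, and we make one more run on the edges of cost zero alone. We return the cheapest output that satisfies the stated constraints.

The proof has three steps:

1. regularize (AP), so that a primal solution is a Lipschitz function of the dual variables;
2. minimize the dual over a grid by one minimum cut computation;
3. recover the primal solution.

### 3.1. Regularizing the program

Let $\eta=(\delta/10E)^2$, and delete every edge with $g_e>1/\eta$ or $d_e>1/\eta$. For $\xi\ge0$ on the remaining edges put
$$\Psi(\xi)=\sum_e\Big(d_e\xi_e+\frac\eta2\xi_e^2\Big)+\frac1{2\eta}\sum_j\big((1-\operatorname{cov}_j(\xi))^+\big)^2+\frac1{2\eta}\sum_s\big((\operatorname{load}_s(\xi)-1)^+\big)^2 .$$
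An optimal solution of (AP) is smaller than $\eta$ on each deleted edge. Its restriction therefore has total covering deficit at most $E\eta$. Hence the minimizer $\xi^*$ of $\Psi$ satisfies
$$\Psi(\xi^*)\le \mathrm{opt}+\eta E/2+\eta E^2/2\le\mathrm{opt}+\delta^2/100\le2 .$$
In particular,
$$\operatorname{cov}_j(\xi^*)\ge1-2\sqrt\eta,\qquad \operatorname{load}_s(\xi^*)\le1+2\sqrt\eta,\qquad \sum_e d_e\xi^*_e\le\mathrm{opt}+\delta^2/100. \tag{2}$$

The function $\Psi(\xi)$ is the maximum over $u,v\ge0$ of
$$\sum_e\Big(d_e\xi_e+\frac\eta2\xi_e^2\Big)+\sum_j\Big(u_j(1-\operatorname{cov}_j(\xi))-\frac\eta2u_j^2\Big)+\sum_s\Big(v_s(\operatorname{load}_s(\xi)-1)-\frac\eta2v_s^2\Big).$$
This expression is strongly convex in $\xi$ and strongly concave in $(u,v)$, so it has a unique saddle point $(\xi^*,u^*,v^*)$. For fixed $(u,v)$, its minimum over $\xi\ge0$ is attained at
$$\xi_e(u,v)=(u_j-g_ev_s-d_e)^+/\eta .$$
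The minimum value is $-\Gamma(u,v)$, where
$$\Gamma(u,v)=\sum_j\Big(\frac\eta2u_j^2-u_j\Big)+\sum_s\Big(\frac\eta2v_s^2+v_s\Big)+\frac\eta2\sum_e\xi_e(u,v)^2 .$$
Thus $(u^*,v^*)$ minimizes $\Gamma$ over the non-negative orthant, and $\xi^*=\xi(u^*,v^*)$. Moreover $\eta u_j^*=(1-\operatorname{cov}_j(\xi^*))^+$ and $\eta v_s^*=(\operatorname{load}_s(\xi^*)-1)^+$. By (2), all coordinates of $(u^*,v^*)$ lie in $[0,1/\eta]$.

### 3.2. Reducing the dual to a minimum cut

**Proposition 3.2.** *A point $(\hat u,\hat v)\ge0$ with $\Gamma(\hat u,\hat v)\le\Gamma(u^*,v^*)+2\eta^{11}$ can be found by a fully NC algorithm.*

*Proof.* On the box with sides $[0,1/\eta]$ we have $\xi_e(u,v)\le\eta^{-2}$. So the $\ell_1$-norm of the gradient of $\Gamma$ is at most $4E+2E\eta^{-3}\le\eta^{-4}$. The grid of spacing $\eta^{15}$ in this box therefore contains a point whose value is within $\eta^{11}$ of the minimum.

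Write each coordinate $w$ of a grid point as $\eta^{15}\sum_l y_{w,l}$, with $\eta^{-16}$ Boolean variables $y_{w,1}\ge y_{w,2}\ge\cdots$. By telescoping, a function of one coordinate is affine in these variables. A function of two coordinates is affine plus a sum of terms $c\,yy'$, where each $c$ is a mixed second difference.

The term of $\Gamma$ belonging to $e$ is a convex function of $u_j-g_ev_s$, and $g_e\ge0$. Its mixed second differences are therefore non-positive. For $c\le0$ we have $c\,yy'=cy+|c|\,y(1-y')$. So, up to a constant, $\Gamma$ is a non-negative combination of terms $y$, $1-y$ and $y(1-y')$.

Consider a cut whose source side consists of the source and the variables equal to 1. The three kinds of terms are the contributions to this cut of an arc from $y$ to the sink, from the source to $y$, and from $y$ to $y'$. Arcs of infinite capacity from $y_{w,l+1}$ to $y_{w,l}$ enforce the order.

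The number $K$ of finite arcs and their capacities are at most $\operatorname{poly}(1/\eta)$. Round these capacities down to multiples of $\eta^{11}/K$, which lowers each cut by at most $\eta^{11}$. Replace infinity by a value larger than their sum. After scaling, all capacities are integers of size $\operatorname{poly}(1/\eta)$, and Theorem 2.2 gives a minimum cut. □

*Proof of Theorem 3.1.* Since $\Gamma$ is $\eta$-strongly convex, $(\hat u,\hat v)$ is within Euclidean distance $2\eta^5$ of $(u^*,v^*)$. Hence $\hat\xi=\xi(\hat u,\hat v)$ differs from $\xi^*$ by at most $4\eta^3$ in each coordinate. The cost, each coverage and each load then differ from those of $\xi^*$ by at most $4E\eta^2\le\eta$. By (2),
$$\operatorname{cov}_j(\hat\xi)\ge1-0.3\delta,\qquad \operatorname{load}_s(\hat\xi)\le1+0.3\delta,\qquad \sum_e d_e\hat\xi_e\le\mathrm{opt}+\delta^2/50 .$$
Divide each $\hat\xi_e$ by the coverage of its endpoint $j$. The loads become at most $(1+0.3\delta)/(1-0.3\delta)\le1+\delta$. The cost becomes at most $(\mathrm{opt}+\delta^2/50)/(1-0.3\delta)\le\mathrm{opt}+\delta/2$. □

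### 3.3. Rounding the fractional solution

A *transportation problem* has positive integer demands $n_j$, positive integer capacities $u_s$, and non-negative unit costs $b_e$ on the edges $e=(j,s)$. All of these are written in binary.

**Theorem 3.3.** *There is a fully NC algorithm that, given a feasible transportation problem and $\varepsilon$, finds an integral $z\ge0$ of cost at most $1+\varepsilon$ times the optimum, with $\sum_{e\ni j}z_e=n_j$ and $\sum_{e\ni s}z_e\le(1+\varepsilon)u_s$.*

*Proof.* Let $\theta=\varepsilon/10$ and $\delta=\theta^2/2E$. Apply Theorem 3.1 with $g_e=n_j/u_s$ and $d_e=n_jb_e$, and put $f_e=n_j\xi_e$. Let $C$ be the cost of $f$, and let $\lambda_s\le(1+\delta)u_s$ be its load on $s$. Put $U_s=\lfloor(1+\theta)u_s\rfloor$, so that $U_s\ge u_s$.

By integrality of flow polytopes, $f$ is the mean of a random integral $Z$ with the following properties. It meets all demands, each $Z_e$ is $\lfloor f_e\rfloor$ or $\lceil f_e\rceil$, and its load on $s$ is $\lfloor\lambda_s\rfloor$ or $\lceil\lambda_s\rceil$.

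This load can exceed $U_s$ only if $\lambda_s>U_s$. In that case $(1+\delta)u_s>(1+\theta)u_s-1$, so $u_s\le2/\theta$. The load is then always at least $U_s$, and it exceeds $U_s$ with probability at most $\lambda_s-U_s\le\delta u_s\le\theta/E$. So $Z$ respects all the bounds $U_s$ with probability at least $1-\theta$. Some outcome therefore respects them and costs at most $C/(1-\theta)\le2C$.

To find a comparable solution, first ship $\lfloor f_e\rfloor$ on each edge. What remains is a problem with 0/1 variables and demands at most $E$, and its capacities can be truncated at $E$. Delete the edges with $b_e>2C$. If $C>0$, round the other costs up to multiples of $\theta C/E$. Theorem 2.2 solves this problem exactly. The total cost is at most $C/(1-\theta)+\theta C$, which is at most $1+\varepsilon$ times the optimum. □

## 4. Applications to scheduling

### 4.1. Approximation results

**Theorem 4.1.** *There is a fully NC algorithm that, given an instance of (HM) and $\varepsilon$, schedules all the jobs at cost at most $(1+\varepsilon)\mathrm{OPT}$, with at most $(1+\varepsilon)c_i$ jobs on each machine $i$.*

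*Proof.* Replace $c_i$ by $\min(c_i,N)$. Let $\theta$ be a power of two with $\varepsilon/14<\theta\le\varepsilon/7$. On each machine, cut every range of positions $[2^t,2^{t+1})$ into blocks of length $\max(1,\theta2^t)$, and stop at $c_i$. There are $O(\theta^{-1}\log 2N)$ blocks per machine. A block $[k,k']$ satisfies $k'\le(1+\theta)k$.

Form the transportation problem between types and blocks. The capacity of a block is its length, and a job placed in it is charged the cost of its first position. The optimum is at most OPT. Apply Theorem 3.3 with accuracy $\theta$, and on each machine place the jobs consecutively, block by block.

Machine $i$ receives at most $(1+\theta)c_i$ jobs. A job of the block $[k,k']$ gets a position at most $(1+\theta)k'\le(1+\theta)^2k$. It therefore costs at most $(1+\theta)^2$ times its charge. The total is at most $(1+\theta)^3\,\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. □

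Following the introduction of [22], a family of instances of either model is *dense* if weights, release times and processing times are $O(1)$ and $\mathrm{OPT}=\Omega(N^2)$.

**Corollary 4.2.** *A $(1+\varepsilon)$-approximate schedule that respects all capacities can be found by a fully NC algorithm in each of the following cases:*

*(a) every capacity is either absent or bounded by a fixed polynomial in $\ell$;*

*(b) the instances are dense.*

*Proof.* (a) Let $B$ be the polynomial bound, and use accuracy $\min(\varepsilon,1/(B+1))$. A load at most $(1+1/(B+1))c_i$ is smaller than $c_i+1$ whenever $c_i\le B$. An absent capacity cannot be exceeded.

(b) At most $\varepsilon N$ jobs are in excess. Move them to the first free positions of other machines, using prefix sums. Each then costs $O(N)$, so the total increase is $O(\varepsilon N^2)=O(\varepsilon)\,\mathrm{OPT}$. Rescale $\varepsilon$ by a constant. □

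### 4.2. Large capacities that must be respected

The next reduction is in the spirit of Stein and Wein's result on minimum cost flow [24].

**Theorem 4.3.** *In both models, with the number of machines part of the input:*

*(a) deciding whether $\mathrm{OPT}\le D$ is P-complete on dense instances;*

*(b) for every constant $d$, approximating OPT within a factor $2^{(n+m)^d}$ is P-hard.*

*Proof.* Membership in P follows from [4]. It is P-complete to decide whether a network with positive binary capacities has a flow of a given value [15]. Let $b(u)$ be the net outflow that this value prescribes at vertex $u$.

Create a machine for each vertex $u$. Its capacity is the total capacity of the arcs leaving $u$, minus $b(u)$; if this is negative, the answer is no. Create a type for each arc $(u,v)$, with the arc capacity as its multiplicity. Call this type *eligible* on $u$ and $v$. Interpret the number of its jobs on $v$ as the flow on the arc.

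The machine capacities add up to the number $N_0$ of jobs. So the required flows correspond exactly to the schedules that use only eligible pairs. Finally, add one machine of capacity $N_0$ and one type of multiplicity $N_0$, eligible only for each other.

Put $a_i=\rho_i=0$. Let $q_{ij}=1$ on eligible pairs and $q_{ij}=P\ge2$ otherwise. Every schedule fills all positions. Let $D=\sum_iT(c_i)\ge N^2/8$. Then $\mathrm{OPT}=D$ if the flow exists, and $\mathrm{OPT}\ge D+P-1$ otherwise. Take $P=2$ for (a), and $P=2^{(n+m)^d}D+1$ for (b). □

## 5. Exact scheduling on two machines

**Theorem 5.1.** *An optimal schedule for (HM) can be found in NC in each of the following cases:*

*(a) $m=2$, with all data in binary;*

*(b) $m$ is any fixed constant and the multiplicities are given in unary.*

We may assume that on each machine the $q_{ij}$ are positive and distinct. Indeed, let $K$ be the product of all denominators in the input, so that every schedule costs a multiple of $1/K$. Add $j/(2KnN(N+\max_i\rho_i))$ to $q_{ij}$. This separates the values and raises the cost of each schedule by less than $1/K$.

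The main steps of the proof are:

1. for fixed $m$, reduce the problem to a shortest path computation, given an estimate of an optimal solution;
2. for $m=2$, show that a family of subproblems has only polynomially many patterns of tight constraints;
3. solve the relaxation by divide and conquer over these patterns, and use its solution as the estimate.

### 5.1. Reducing to shortest paths

An *orthant* is a set of types of the form $\{j: q_{ij}\ge\theta_i\text{ for all }i\}$. There are at most $(n+1)^m$ orthants, and they include $J$ and $\emptyset$. The next proof is the top trading cycle argument [23].

**Lemma 5.2.** *Let $x$ be an optimal solution of (HM) or of its relaxation. There is an ordering $j_1,\dots,j_n$ of the types with the following properties, where $R_t=\{j_{t+1},\dots,j_n\}$. Each $R_t$ is an orthant. Whenever $x_{ij_t}>0$, the type $j_t$ has the least value $q_{ij}$ in $R_{t-1}$.*

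*Proof.* Let $R$ be the current non-empty orthant. Let $j(i)$ be its type of least value on machine $i$. It suffices to find an $i$ such that $j(i)$ is used only by machines $i'$ with $j(i')=j(i)$. We can then remove $j(i)$ next, by raising $\theta_i$.

Suppose there is no such $i$. Then each $i$ has a machine $\pi(i)$ that uses $j(i)$ and satisfies $j(\pi(i))\neq j(i)$. Take a cycle of the map $\pi$. For each $i$ on it, replace on machine $\pi(i)$ an amount $\alpha$ of type $j(i)$ by the same amount of type $j(\pi(i))$. Here $\alpha=1$ for (HM), and $\alpha>0$ is small for the relaxation.

The loads and the totals of each type do not change. Each machine on the cycle exchanges a type for one of smaller value. By (1) the cost strictly decreases, a contradiction. □

**Proposition 5.3.** *Fix $m$. Suppose we are given $\tilde x$ and an integer $w\ge1$ such that some optimal schedule $z$ satisfies $|z_{ij}-\tilde x_{ij}|\le w$ for all $i,j$. Then an optimal schedule can be found in time $\operatorname{polylog}(\ell w)$ with $\operatorname{poly}(\ell w)$ processors.*

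*Proof.* The nodes of our graph are the pairs $(R,A)$, where $R$ is an orthant, $A\in\mathbb Z_{\ge0}^m$, and $|A_i-\sum_{j\in R}\tilde x_{ij}|\le nw$ for all $i$. For $j\in R$, join $(R,A)$ to the node $(R\setminus\{j\},A')$ if $A'\le A$ and $\sum_i(A_i-A_i')=n_j$. The length of this arc is the cost of placing jobs of type $j$ in positions $A_i'+1,\dots,A_i$ of each machine $i$, namely
$$\sum_i\Big(a_i(A_i-A'_i)+q_{ij}\big(h_i(A_i)-h_i(A_i')\big)\Big).$$

Every path from a node $(J,A)$ with $A\le c$ to $(\emptyset,0)$ describes a feasible placement whose cost is the length of the path. Conversely, Lemma 5.2 applied to $z$ gives such a path through the nodes $(R_t,(\sum_{j\in R_t}z_{ij})_i)$. This path places the jobs in sorted order, so its length is OPT. A shortest path therefore solves the problem. □

Taking $\tilde x=0$ and $w=N$ proves Theorem 5.1(b). For (a) we use a special case of the proximity theorem of Hochbaum and Shanthikumar [9], whose short proof we include.

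**Lemma 5.4.** *If $x^*$ is optimal for the relaxation, some optimal schedule $z$ satisfies $|z_{ij}-x^*_{ij}|\le2mn$ for all $i,j$.*

*Proof.* For each machine $i$, form a path through nodes $(i,j)$, in decreasing order of $q_{ij}$, that ends at a common sink. Send $x_{ij}$ from a node $j$ to $(i,j)$. By (1), $F$ is a sum of convex functions of the flows on these $2mn$ arcs. The constraints are integer supplies and integer bounds on arcs.

Choose an optimal schedule $z$ whose flow is closest to that of $x^*$ in $\ell_1$-distance. Decompose $z-x^*$ conformally into at most $2mn$ weighted cycles. Suppose that a cycle $C$ has weight at least 1. Then $z-C$ and $x^*+C$ are feasible, and convexity on each arc gives
$$F(z-C)+F(x^*+C)\le F(z)+F(x^*).$$
So $z-C$ is a closer optimal schedule, a contradiction. All weights are therefore smaller than 1. □

It remains to solve the relaxation exactly for $m=2$.

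### 5.2. Counting patterns

Write $p_j=q_{1j}$, $q_j=q_{2j}$, $x_j=x_{1j}$ and $y_j=n_j-x_j$. Fix $S\subseteq J$ and $M\ge0$. Given parameters $A\in[0,M]$ and $\gamma\in\mathbb R$, and a vector $x\in\prod_{j\in S}[0,n_j]$, define
$$U(p)=\gamma+(\rho_1+\tfrac12+A)\,p+\sum_{k\in S}x_k\min(p,p_k),$$
$$V(q)=(\rho_2+\tfrac12+M-A)\,q+\sum_{k\in S}y_k\min(q,q_k).$$
Both functions are strictly increasing. We call $x$ an *equilibrium of* $(S,M)$ with parameters $(A,\gamma)$ if, for all $j\in S$,
$$x_j>0\ \Rightarrow\ U(p_j)\le V(q_j),\qquad\qquad y_j>0\ \Rightarrow\ V(q_j)\le U(p_j). \tag{3}$$

Differentiating (1) gives the optimality conditions of the relaxation. A feasible $x$ is optimal if and only if it is an equilibrium of $(J,0)$ with $A=0$ and $\gamma=a_1-a_2+\mu$, for some $\mu$ such that
$$\mu>0\ \Rightarrow\ \textstyle\sum_jx_j=c_1,\qquad\qquad\mu<0\ \Rightarrow\ \sum_jy_j=c_2. \tag{4}$$

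The *pattern* of $x$ records, for each $j\in S$, whether $x_j=0$, $0<x_j<n_j$ or $x_j=n_j$. Let $\Pi(S,M)$ be the set of patterns of all equilibria of $(S,M)$, over all parameters.

**Lemma 5.5.** $|\Pi(S,M)|\le(n+1)^4$.

*Proof.* Let $x$ and $x'$ be equilibria with parameters $(A,\gamma)$ and $(A',\gamma')$, and with functions $U,V$ and $U',V'$. Put $\Delta=x'-x$. We claim that there are no three types, in increasing order of $p$, on which $\Delta$ has signs $+,-,+$.

First let $\Delta_j>0>\Delta_k$. Then $y_j$, $x_k$, $x'_j$ and $y'_k$ are all positive. If $p_j<p_k$ and $q_k<q_j$, then (3) gives
$$U(p_k)\le V(q_k)<V(q_j)\le U(p_j)<U(p_k),$$
which is impossible. The same argument for $x'$ excludes $p_k<p_j$ together with $q_j<q_k$. So types on which $\Delta$ has opposite signs are ordered in the same way by $p$ and by $q$.

Sort the support of $\Delta$ by $p$, and cut it into maximal runs $B_1,B_2,\dots$ of constant sign. By the preceding paragraph, each type of $B_t$ is smaller in both coordinates than each type of $B_{t+1}$. The *lower corner* of a run is the point $(\min p_j,\min q_j)$, and its *upper corner* is $(\max p_j,\max q_j)$. Let
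$$G(p,q)=\big(U'(p)-V'(q)\big)-\big(U(p)-V(q)\big).$$

Every type $j$ in a positive run satisfies $U'(p_j)\le V'(q_j)$ and $V(q_j)\le U(p_j)$. Take minima, or maxima, over the run on both sides. As the four functions are increasing, this shows that $G\le0$ at both corners of a positive run. Symmetrically, $G\ge0$ at both corners of a negative run.

On the rectangle between the upper corner of $B_t$ and the lower corner of $B_{t+1}$, the function $G$ is affine. Both of its slopes equal
$$H_t=A'-A+\sum_{r>t}\ \sum_{k\in B_r}\Delta_k .$$
If $B_t,B_{t+1},B_{t+2}$ have signs $+,-,+$, it follows that $H_t\ge0\ge H_{t+1}$. But $H_t-H_{t+1}=\sum_{k\in B_{t+1}}\Delta_k<0$. This proves the claim.

Consequently, the sets $\{j:x_j>0\}$, as $x$ ranges over the equilibria, cannot induce both $010$ and $101$ on three types ordered by $p$. The same holds for the sets $\{j:x_j=n_j\}$. These two sets determine the pattern, so Lemma 2.3 completes the proof. □

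**Lemma 5.6.** *Membership of a given pattern in $\Pi(S,M)$ can be tested in NC.*

*Proof.* Let $I$ be the set of types for which the pattern prescribes $0<x_j<n_j$. The other coordinates are known. For $j\in I$, condition (3) says that $U(p_j)=V(q_j)$. This is a linear system for $x_I$ with matrix $(\min(p_j,p_k)+\min(q_j,q_k))_{j,k\in I}$.

The matrix is positive definite, because
$$\sum_{j,k}z_jz_k\min(p_j,p_k)=\int_0^\infty\Big(\sum_{p_j>t}z_j\Big)^2dt$$
and the $p_j$ are positive and distinct. Inverting it expresses $x$ as an affine function of $(A,\gamma)$.

The remaining requirements are $0\le A\le M$, the strict bounds on $x_I$, and (3) outside $I$. They form $O(n)$ linear inequalities in two unknowns. Two rounds of Fourier–Motzkin elimination decide their feasibility in NC. □

### 5.3. Solving the relaxation

Let $x^*$ be optimal for the relaxation, and let $J=R_0\supset\dots\supset R_n=\emptyset$ be its chain from Lemma 5.2. Write $N(R)=\sum_{k\in R}n_k$.

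**Lemma 5.7.** *For $s<t$, the restriction of $x^*$ to $S=R_s\setminus R_t$ is an equilibrium of $(S,N(R_t))$.*

*Proof.* Let $U^*,V^*$ and $\gamma^*$ belong to $x^*$ as an equilibrium of $(J,0)$. Put
$$A=\sum_{k\in R_t}x_k^*,\qquad \kappa=\sum_{k\notin R_s}y_k^*q_k,\qquad\gamma=\gamma^*+\sum_{k\notin R_s}x^*_kp_k-\kappa .$$

Let $j\in S$. If $k\notin R_s$ and $x_k^*>0$, then $\min(p_j,p_k)=p_k$ by Lemma 5.2. If $k\in R_t$, then $\min(p_j,p_k)\le p_j$, and by the same lemma equality holds when $x_j^*>0$. Therefore $U(p_j)\ge U^*(p_j)-\kappa$, with equality when $x_j^*>0$. Likewise $V(q_j)\ge V^*(q_j)-\kappa$, with equality when $y^*_j>0$. So (3) for $U^*,V^*$ implies (3) for $U,V$. □

*Proof of Theorem 5.1(a).* For every pair of orthants $R'\subsetneq R$ we compute a list
$$\mathcal L(R,R')\subseteq\Pi(R\setminus R',N(R')).$$

- If $|R\setminus R'|=1$, the candidates are the three possible patterns.
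- Otherwise, consider every orthant $R''$ with $R'\subset R''\subset R$ and $|R\setminus R''|=\lfloor|R\setminus R'|/2\rfloor$. The candidates are all concatenations of a member of $\mathcal L(R,R'')$ with a member of $\mathcal L(R'',R')$.

We keep the candidates that pass the test of Lemma 5.6 and remove duplicates.

There are polynomially many pairs of orthants, and each list has polynomial size by Lemma 5.5. All lists are obtained in $O(\log n)$ rounds, where round $r$ handles the pairs with $|R\setminus R'|\le2^r$. Only patterns pass from one round to the next, so the numbers involved do not grow. By Lemma 5.7 and induction on $t-s$, the list $\mathcal L(R_s,R_t)$ contains the pattern of $x^*$ on $R_s\setminus R_t$.

In particular, $\mathcal L(J,\emptyset)$ contains the pattern of $x^*$. For each pattern in this list, express $x$ as an affine function of $\mu$, as in Lemma 5.6. For each of the three possible signs of $\mu$, solve the one-variable system formed by the pattern, the capacities, (3) and (4). Some system is solvable, and every solution gives an optimum of the relaxation. Lemma 5.4 and Proposition 5.3, with $w=4n$, finish the proof. □

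## 6. Three machines

**Theorem 6.1.** *For each fixed $m\ge3$, deciding whether OPT is even is P-complete for instances with $a_i=\rho_i=0$ and no capacities. Hence, in both models, computing the optimal cost or an optimal schedule is P-hard.*

Membership in P follows from [4]. For hardness we use three machines. Each type $t$ has one processing time $p_t$, valid on one or two *eligible* machines. On every other machine its time exceeds the cost of any schedule that respects eligibility. This also makes any further machines useless.

We first turn a circuit into an integer recurrence, and then let the loads of the machines follow the recurrence.

### 6.1. Reducing circuits to a recurrence

A *step* with integer constants $C$ and $W>0$ is the map
$$z\ \mapsto\ z+C-W\operatorname{sign}(z+C).$$
It is *admissible at* $z$ if $3|z+C|\ge2W$.

Consider a circuit of NOR gates $1,\dots,L$, listed in topological order. Each gate has two inputs, and each input is a constant or an earlier gate. Write true as $+1$ and false as $-1$, and let $s_g$ be the value of gate $g$. Computing $s_L$ is P-complete [5].

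**Lemma 6.2.** *From the circuit one can construct in NC a sequence of $2L$ steps that, starting at $z_0=0$, are all admissible and end at $z_{2L}=s_L$. All constants and all values $z_t$ have absolute value at most $4\cdot16^L$.*

*Proof.* Add a dummy gate $L+1$ whose only input is gate $L$. Let $\mu_{gh}$ be the number of inputs of $h$ that come from $g$. Let $\kappa_h$ be the sum of the constant inputs of $h$, and let $\beta_h=16^{L+1-h}$. Define
$$Z_g=\sum_{h=g}^{L+1}\beta_h\Big(\kappa_h+\sum_{f<g}\mu_{fh}s_f\Big).$$
Then $Z_1$ can be read off the circuit, and $Z_{L+1}=s_L$.

For $g\le L$, let $u_g\in\{-2,0,2\}$ be the sum of the inputs of $g$, so that $s_g=-\operatorname{sign}(u_g+1)$. Each bracket above has absolute value at most 2. Hence
$$|Z_g-\beta_gu_g|\le\tfrac2{15}\beta_g,\qquad |Z_{g+1}|\le\tfrac2{15}\beta_g .$$
We pass from $Z_g$ to $Z_{g+1}$ in two steps.

The first has $C=\beta_g$ and $W=\beta_g+\sum_{h>g}\mu_{gh}\beta_h\le\frac{17}{15}\beta_g$. The number $Z_g+C$ has sign $-s_g$ and absolute value at least $\frac{13}{15}\beta_g$, so the step is admissible. Its result is $Z_{g+1}+\beta_g(u_g+1+s_g)$, and $u_g+1+s_g\in\{0,2\}$.

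The second has $C=-\beta_g$ and $W=\beta_g$. Now $z+C=Z_{g+1}\pm\beta_g$. So this step is admissible too, and its result is $Z_{g+1}$.

To start from $0$, add $Z_1$ to the first constant $C$. The size bound follows from the estimates above. □

### 6.2. Simulating a step with three loads

Suppose that the types are presented one after another. The *greedy rule* distributes each type among its eligible machines so as to minimize $\sum_iT(A_i)$, where $A$ is the resulting vector of loads. By strict convexity, its choice for a type with two eligible machines is unique in the following two situations:

- the two loads differ by at least the multiplicity, and then all the jobs go to the less loaded machine;
- the two loads can be made exactly equal, and then they are.

Let $e_1,e_2,e_3$ be the unit vectors, let $\mathbf 1=(1,1,1)$, and let $\nu_i=3e_i-\mathbf 1$. For an ordering $(i,j,k)$ of the machines and integers $C,W,Q$, a *stage* consists of the following seven types, in this order.

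| Type | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| Eligible machines | $i$ | $j$ | $k$ | $i,j$ | $k$ | $i,k$ | $j$ |
| Multiplicity | $Q+2C$ | $Q-C$ | $Q-C$ | $2W$ | $W$ | $2Q$ | $Q$ |

**Lemma 6.3.** *Let $x,C,W$ be even integers of absolute value at most $Q/16$, with $3|x+C|\ge2W>0$. Put $\sigma=\operatorname{sign}(x+C)$ and $r=x+C-\sigma W$. Starting from loads $b\mathbf 1+x\nu_i$, all greedy choices in the stage are unique, and the final loads are*
$$(b+2Q+W)\mathbf 1-\tfrac r2\,\nu_j .$$

*Proof.* After types 1 to 3 the loads are $(b+Q)\mathbf 1+(x+C)\nu_i$. Machines $i$ and $j$ then differ by $3|x+C|\ge2W$. So type 4 goes entirely to the less loaded of them. This adds $W(e_i+e_j)+\sigma W(e_j-e_i)$ to the loads.

Put $b'=b+Q+W$. After type 5 the loads are
$$b'\mathbf 1+(x+C)\nu_i+\sigma W(e_j-e_i)\;=\;b'\mathbf 1+r\nu_i+\sigma W(e_i-e_k).$$
The loads of $i$ and $k$ now have the even sum $2b'+r$, and they differ by $|3r+2\sigma W|\le2Q$. Type 6 therefore makes both equal to $b'+Q+r/2$, which erases the term in $\sigma$. Type 7 brings machine $j$ to $b'+Q-r$. □

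### 6.3. The reduction

*Proof of Theorem 6.1.* Let $(C_t,W_t)$, for $1\le t\le\tau=2L$, be the steps of Lemma 6.2, and put $Q=64^{L+1}$. Concatenate $\tau$ stages, where stage $t$ has constants
$$C=(-2)^{\tau-t+1}C_t,\qquad W=2^{\tau-t+1}W_t .$$
After a stage with ordering $(i,j,k)$, use the ordering $(j,k,i)$.

By Lemma 6.3 and induction, the greedy choices are unique, and the loads after stage $t$ are $b_t\mathbf 1+(-2)^{\tau-t}z_t\,\nu_i$. Here $b_t$ is even, and $i$ is the first machine of the next ordering. So the loads after the last stage are $b\mathbf 1+s_L\nu_i$, with $b$ even.

Add a last type consisting of a single job, eligible on $i$ and on one other machine. The two loads are $b+2s_L$ and $b-s_L$. The greedy rule therefore puts this job in position $b$ if $s_L=1$, and in position $b-1$ if $s_L=-1$.

Number all the types $1,\dots,n$ in order. Let $K>N^2+1$ be a power of two, and put $p_t=K^{n-t}$ and $p_{n+1}=0$. The whole instance has polynomial length and is computable in NC.

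Consider any schedule that respects eligibility. Let $\Phi_t=\sum_iT(A_i^t)$, where $A^t$ is the vector of loads formed by the first $t$ types, and let $\Phi_0=0$. Then $0\le\Phi_t\le N^2$. By (1), the cost is
$$\sum_t(p_t-p_{t+1})\Phi_t=\sum_tp_t(\Phi_t-\Phi_{t-1}).$$

Suppose that the schedule first departs from the greedy one at type $t$. By uniqueness, its value $\Phi_t$ is larger by at least 1. It loses at least $p_t-p_{t+1}$ in term $t$ of the left-hand sum, and it gains at most $p_{t+1}N^2$ in the later terms. The loss is larger than the gain, so the greedy schedule is the unique optimum.

All the $p_t$ are even except for $p_n=1$. So OPT has the parity of $\Phi_n-\Phi_{n-1}$, which is the position of the last job. Thus OPT is even exactly when $s_L=1$. □

## Open questions

Theorem 6.1 concerns the value of the optimum. We do not know whether comparing it with a given threshold is P-complete on a fixed number of machines. Nor do we know whether three machines remain hard when processing times are polynomially bounded.

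For fixed $m\ge3$, can arbitrary capacities be respected exactly by a fully NC approximation scheme? It would also be useful to obtain the running time of Theorem 3.1 with few processors. Finally, when $m$ is unbounded and multiplicities are unary, the exact problem contains the assignment problem with binary weights. Our results do not decide its parallel complexity.
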